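# Finding plans under information stipulations: optimal search, and observers of bounded memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Shell and O'Kane showed how to search jointly for a plan and an information disclosure policy, so that the estimates of an observer who knows the plan obey a given stipulation. Their bound on this search is doubly exponential in the worst case. For a state-determined world with $n$ states and $m$ events, and an observer with perfect recall, we solve the problem in time $2^{O(n+m\log m)}$ times a polynomial. We also find the exact worst-case plan length for a prescribed policy. The problem is EXPTIME-complete. Exponential dependence on $n$ is unavoidable, and so is the term $m\log m$ under the Exponential Time Hypothesis (ETH).

We then show that no fixed finite observer can stand in for perfect recall. With the finite observer proposed in that work, the problem is NEXPTIME-complete. Finally, for a prescribed policy and a union-closed stipulation, such as opacity, we decide in exponential time whether, for every $k$, some plan withstands all $k$-state observers. If not, a single observer of doubly exponential size defeats every plan, and doubly exponential size can be necessary.

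## 1 Introduction

A robot's software can be published, leaked or reverse engineered. A privacy guarantee should therefore survive disclosure of the robot's plan. This makes planning circular: whether a plan is acceptable depends on what an observer infers, and the observer infers it from that same plan.

Zhang, Shell and O'Kane [1] formalized this as the problem $\mathrm{Seek}_{x,\lambda}$. It asks for a plan together with a *label map*, which says which events look alike to the observer. Their Theorem 2 takes the states of the plan to be pairs of a world state and an observer's estimate. The resulting AND–OR search has cost $O(2^{d|U||V|})$, for $|U|$ actions, $|V|$ world states and search depth $d$. As we shall see, $d$ may have to be exponential.

A small scenario shows that the observer's memory matters too. A patrol robot starts at a junction $a$. It can make a lap through a corridor $b$, returning to $a$, or finish by entering a vault $t$. The observer sees only that a move has occurred. We stipulate that whenever the observer considers the vault possible, it also considers the corridor possible.

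An observer that counts moves defeats every plan, because at the last possible moment the robot can only be in the vault. An observer with $k$ states, however, loses count after $k$ laps, even though it knows the plan. So the task is impossible against perfect recall, yet possible against every memory bound.

### 1.1 Contributions and itinerary

Let the world be state-determined, with $n$ states and $m$ events. Let $\mu\le n/2$ be the smaller of its numbers of action states and observation states.

1. **Perfect recall.** We find a plan and a label map in time $4^n m^m$ times a polynomial, with plan length at most $2^{\mu+1}-2$ (Theorem 1). The length bound is attained exactly for a prescribed label map. The exponent $n+m\log m$ has optimal order: unconditionally in $n$, and under ETH in $m$ (Theorem 4). The same search can choose a divulged plan different from the executed one, as asked in [2].
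2. **A given finite observer.** Theorem 1 of [1] bounds plan length for any finite observer when the divulged plan is fixed beforehand. We give a bound when the divulged plan is the one being sought (Theorem 2). For the observer $h\langle W\rangle$ of [1], the joint search is NEXPTIME-complete (Theorem 5).
3. **All observers of bounded memory.** For a prescribed label map and a union-closed stipulation, deciding whether every memory bound can be withstood is EXPTIME-complete. When the answer is no, doubly exponential memory suffices to defeat all plans, and is sometimes necessary (Theorems 3 and 5).

Section 2 discusses earlier work, Section 3 gives the model, and Section 4 compares the observers. Section 5 contains the algorithms and Section 6 the lower bounds.

## 2 Related work

We use the p-graph formalism of [3], as specialized in [1, 2]. The nearest other line of work is supervisory control for opacity, surveyed in [4]. Dubreil, Darondeau and Marchand [5] treat an intruder who knows the supervisor, and observe that the natural pruning iteration need not terminate. Xie, Yin and Li [6] allow nondeterministic supervisors. Cassez, Dubreil and Marchand [7] synthesize observation masks for a fixed system. Kulkarni, Srivastava and Kambhampati [8] study obfuscating and legible plans in succinctly described domains. The problem of [1] combines guaranteed termination, arbitrary stipulations, a known plan and a sought label map.

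Several of our techniques are borrowed. Games on knowledge sets, and their use to simulate alternating machines, go back to Reif [9]. Section 5.3 follows an idea from Bojańczyk's work on finite models of two-way automata [10] (see also [11]): finite models correspond to bounded ranks on a tree, and on regular trees boundedness can be replaced by an $\omega$-regular condition. Abstracting integers by order types is standard in constraint temporal logic [12]. We apply these ideas to observers, with a direct proof and explicit bounds.

## 3 The model: worlds, plans and observers

### 3.1 Worlds and plans

**Definition 1 (world).** A *world* $W$ is a state-determined p-graph. It has a finite vertex set $V=V_u\sqcup V_y$, an initial vertex $w_0$, goals $G\subseteq V$, events $\Sigma=U\sqcup Y$, and a partial transition function $(w,\sigma)\mapsto w\sigma$. *Actions* in $U$ lead from $V_u$ to $V_y$, and *observations* in $Y$ lead from $V_y$ to $V_u$.

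We put $n=|V|$, $m=|\Sigma|$ and $\mu=\min(|V_u|,|V_y|)$, and write $\mathrm{poly}$ for a polynomial in the input size.

**Definition 2 (plan tree).** A *plan tree at $w$* is a finite, nonempty, prefix-closed set $L$ of event strings traceable from $w$, called *executions*, such that:

- if $s\in L$ and $ws\in V_y$, then $sy\in L$ for every observation $y$ available at $ws$;
- every maximal execution ends in $G$.

Its *depth* is the length of its longest execution. A *plan* is a plan tree at $w_0$.

The joint-executions of a p-graph that solves $(W,G)$ in the sense of [1] form a plan tree. Conversely, a plan tree with its leaves made terminal is such a p-graph. A union of finitely many plan trees at $w$ is again a plan tree at $w$.

Call a goal *stopping* if it is an action vertex or has no outgoing edge. Maximal executions end at stopping vertices.

### 3.2 Label maps and observers

A *label map* is a function $h:\Sigma\to X$ onto a set of images, extended letterwise to strings. Since actions and observations alternate, we give them disjoint images. Up to renaming there are at most $m^m$ label maps.

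**Definition 3 (estimates).** The *exact estimate* of a plan $L$ at $z\in X^*$ is
$$E_L(z)=\{w_0s : s\in L,\ h(s)=z\}.$$
A *filter* is a complete deterministic finite automaton $F$ over $X$, with states $Q$ and initial state $q_0$. Its estimate at $q\in Q$ is
$$E^F_L(q)=\bigcup\{E_L(z): q_0z=q\}.$$

An I-state graph of [1] becomes a filter by the subset construction. The sets $E_L^F(q)$ are then the estimates defined there, with the plan itself divulged. In particular, $h\langle W\rangle$ gives the *subset filter*, whose state after $z$ is the set of all vertices reachable in $W$ by a string with image $z$.

### 3.3 Stipulations

A *stipulation* $\Phi$ is a CNF formula with one variable for each vertex. It is evaluated on a set of vertices by membership.

**Definition 4 (satisfaction).** A set $B\subseteq V$ is *admissible* if each of $B\cap V_u$ and $B\cap V_y$ is empty or satisfies $\Phi$. A plan *satisfies $\Phi$ under perfect recall* if all its exact estimates are admissible. It *satisfies $\Phi$ against $F$* if all sets $E_L^F(q)$ are admissible.

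The two sides are tested separately because I-state graphs are bipartite. Any filter is thus equivalent to an I-state graph with twice as many states.

We call $\Phi$ *union-closed* if unions of admissible sets are admissible. This holds whenever each clause has at most one negated literal. An example is opacity, which requires every nonempty estimate to contain a non-secret vertex.

## 4 The observer's memory when the plan is known

In the patrol scenario, let $a,b,t$ be action vertices, with $t$ the only goal. Each move passes through an observation vertex bearing one fixed observation. Let $h$ conflate all actions, and let $\Phi$ be $t\Rightarrow b$.

**Proposition 1.** *In this instance:*

1. *no plan satisfies $\Phi$ under perfect recall;*
2. *for every $k$, some plan satisfies $\Phi$ against all filters with at most $k$ states;*
3. *every plan that satisfies $\Phi$ against the subset filter has an execution that visits $a$ twice with the same estimate.*

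*Proof.* (1) A longest execution ends at $t$. No execution of that length ends at $b$, since it would have to continue.

(2) Make $k$ laps and then enter $t$. The filter states at the $k$ visits to $b$, and then at $t$, are successive iterates of one map on at most $k$ states. So the last equals an earlier one.

(3) The plan reaches $t$, so it also reaches $b$, and from there returns to $a$. At $a$, the filter state and the estimate are always $\{a\}$. ∎

Hence no finite filter is finest for all plans at once. Lemma 1 of [1] asserts that $h\langle W\rangle$ is a finest observer. This is true when nothing is divulged about the plan, but it fails when the plan is known.

So $\mathrm{Seek}_{x,\lambda}$ has two readings. The definition of a finest observer in [1], and the estimates propagated by its search, correspond to perfect recall. Under that reading its Lemma 3 and Theorem 2 hold, and our Theorem 1 strengthens them. If $h\langle W\rangle$ is used literally, part 3 shows that pairs of a world state and an estimate do not suffice as plan states. We settle both readings.

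## 5 Searching for plans and label maps: the Seek problems

> **Problem:** $\mathrm{Seek}^{\rm rec}$ and $\mathrm{Seek}^{\rm sub}$
>
> *Input:* A world $W$ and a stipulation $\Phi$.
>
> *Output:* A label map and a plan that satisfies $\Phi$, under perfect recall for $\mathrm{Seek}^{\rm rec}$ and against the subset filter for $\mathrm{Seek}^{\rm sub}$; or False if there is no such pair.

### 5.1 An observer with perfect recall

Fix $h$, and let $B\subseteq V_u$ or $B\subseteq V_y$. A *forest on $B$* is a family $(L_w)_{w\in B}$, where $L_w$ is a plan tree at $w$. It is *valid* if all the sets
$$E(z)=\{ws:w\in B,\ s\in L_w,\ h(s)=z\}$$
are admissible. Let $\mathcal A_t$ consist of the sets, including $\varnothing$, that carry a valid forest of depth at most $t$. Put $\mathcal A_{-1}=\{\varnothing\}$, and define
$$\mathrm{Post}_x(B)=\{w\sigma:w\in B,\ h(\sigma)=x\},\qquad \mathrm{Pre}_x(C)=\{w:\mathrm{Post}_x(\{w\})\cap C\ne\varnothing\}.$$

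**Lemma 1.** *For $t\ge0$, we have $B\in\mathcal A_t$ if and only if $B$ is admissible and there are sets $C_x\in\mathcal A_{t-1}$, for $x\in X$, such that*

1. *$C_x\subseteq \mathrm{Post}_x(B)$, with equality if $B\subseteq V_y$;*
2. *$B\setminus G\subseteq\bigcup_x \mathrm{Pre}_x(C_x)$.*

*Proof.* Given a valid forest, put $C_x=E(x)$. Conditions 1 and 2 follow from Definition 2. For $v\in C_x$, take the union of the trees $\{s:\sigma s\in L_w\}$ over all $w\in B$ and events $\sigma\in L_w$ with $w\sigma=v$ and $h(\sigma)=x$. These unions form a forest on $C_x$ of depth at most $t-1$. Its estimate at $z$ is $E(xz)$, so it is valid.

Conversely, take valid forests $(L^x_v)_{v\in C_x}$ of depth at most $t-1$, and set
$$L_w=\{\varepsilon\}\cup\bigcup\{\sigma L^{h(\sigma)}_{w\sigma}: w\sigma\in C_{h(\sigma)}\}.$$
The equality in condition 1 ensures that every observation is handled. Condition 2 ensures that every non-goal root has a continuation. So each $L_w$ is a plan tree. By condition 1, each vertex of $C_x$ is reached from $B$ by an event with image $x$. Hence $E(xz)$ is exactly the estimate at $z$ of the forest on $C_x$. ∎

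**Theorem 1.** *Suppose some plan satisfies $\Phi$ under perfect recall with label map $h$. Then one does that never repeats an estimate along an execution, and its depth is at most $2^{\mu+1}-2$. It is presented by a p-graph on at most $n(m+1)2^\mu$ pairs $(w,B)$, where $B$ is the current estimate.*

*For prescribed $h$, such a plan can be found or ruled out in time $4^n\,\mathrm{poly}$. Hence $\mathrm{Seek}^{\rm rec}$ is solvable in time $4^nm^m\,\mathrm{poly}$.*

*Proof.* For each nonempty $B\in\bigcup_t\mathcal A_t$, take the least $t$ with $B\in\mathcal A_t$, and fix sets $C_x$ as in Lemma 1. Starting from $(w_0,\{w_0\})$, draw an edge labelled $\sigma$ from $(w,B)$ to $(w\sigma,C_{h(\sigma)})$ whenever $w\sigma\in C_{h(\sigma)}$. By the construction in Lemma 1, this graph unfolds to a plan that satisfies $\Phi$, and the second components are its exact estimates.

The least $t$ strictly decreases along edges, so the estimates along an execution are distinct. They are nonempty and alternate between the two sides of $W$. At most $2^\mu-1$ of them lie on the smaller side. So there are at most $2^{\mu+1}-1$ in all, which gives the depth bound.

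Each estimate on the larger side is initial, or is one of at most $m$ successors of an estimate on the smaller side. This gives the size bound.

It remains to compute $\mathcal A_t$ for $t\le2^{\mu+1}-2$. For $B\subseteq V_y$ the sets $C_x$ are forced, and the test is immediate. For $B\subseteq V_u$, process the images $x_1,x_2,\ldots$ in turn. After $j$ images, keep the family of all unions
$$\mathrm{Pre}_{x_1}(C_1)\cup\dots\cup \mathrm{Pre}_{x_j}(C_j),\qquad C_i\in\mathcal A_{t-1},\quad C_i\subseteq \mathrm{Post}_{x_i}(B),$$
with one witness for each. At the end, check whether some union contains $B\setminus G$.

The family has at most $2^{|V_u|}$ members, and the next set $C_{j+1}$ has at most $2^{|V_y|}$ values. So one test costs $2^n\,\mathrm{poly}$. There are at most $2^{\mu+1}2^{|V_u|}\le2^{n+1}$ such tests. For $\mathrm{Seek}^{\rm rec}$, repeat the computation for each label map. ∎

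The search also finds a pair of plans, one to execute and one to divulge.

**Corollary 1.** *In time $16^nm^m\,\mathrm{poly}$ one can find, or rule out, a label map and plans $L\subseteq D$ such that $E_D(h(s))$ is admissible for all $s\in L$.*

*Proof.* Take two disjoint copies of $W$ that share their events. Declare a set admissible if it misses the first copy or if its projection to $V$ is admissible. A valid forest on the two initial vertices is a pair $(L,L')$ for which $L$ and $D=L\cup L'$ are as required. Conversely, any required pair $(L,D)$ is such a forest. The algorithm above works from any starting set and uses admissibility only as a test, so it applies. ∎

### 5.2 A given finite observer

Fix $h$ and a filter $F$. The *product graph* on $V\times Q$ has edges $(w,q)\to(w\sigma,qh(\sigma))$ and initial pair $(w_0,q_0)$. A pair is an action, observation or stopping pair according to its first component. Let $R(L)$ be the set of pairs visited by a plan $L$. Its fibre over $q$ is $E^F_L(q)$.

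For $R\subseteq V\times Q$, let $\mathrm{reach}(R)$ be the set of pairs reachable from the initial pair by a path inside $R$. Let $\mathrm{force}(R)$ be the least set $Z\subseteq R$ that contains

- every stopping pair of $R$;
- every action pair of $R$ with a successor in $Z$;
- every observation pair of $R$ that has successors, all of them in $Z$.

**Lemma 2.** *A set $R$ equals $R(L)$ for some plan $L$ if and only if $R\neq\varnothing$ and $\mathrm{reach}(R)=\mathrm{force}(R)=R$. In that case $L$ can be presented by an acyclic p-graph on two copies of $R$.*

*Proof.* Necessity is immediate for $\mathrm{reach}$. For $\mathrm{force}$ it follows by induction from the leaves of $L$.

For sufficiency, keep in the first copy the edges of a spanning tree of $R$ directed away from the initial pair, with one event on each edge. In the second copy, keep all observations. At each non-stopping action pair of the second copy, keep one action that leads to a pair which entered $\mathrm{force}(R)$ earlier. Both copies are acyclic.

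Now join them. From an observation pair of the first copy, direct every observation unused by the tree into the second copy. From a non-stopping action pair that is a leaf of the tree, direct its chosen action into the second copy. The result is acyclic, handles every observation, and has only stopping pairs as sinks. It visits exactly $R$. ∎

**Theorem 2.** *If some plan satisfies $\Phi$ against a filter with $k$ states, then one does whose states lie in $V\times Q\times\{1,2\}$ and whose depth is less than $2nk$. Moreover, solvability of $\mathrm{Seek}^{\rm sub}$ is in NEXPTIME.*

*Proof.* The estimates depend only on $R(L)$, so Lemma 2 gives the first claim. For the second, guess $h$ and $R\subseteq V\times2^V$. Then check the conditions of Lemma 2 and the admissibility of each fibre. ∎

Proposition 1(3) shows that the extra bit cannot be dropped.

### 5.3 All observers of bounded memory

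Now let $h$ be prescribed and let $\Phi$ be union-closed. A filter *defeats all plans* if no plan satisfies $\Phi$ against it. We shall decide whether such a filter exists. The first step is to describe a certificate of defeat.

Let $\mathrm{core}(B)$ be the largest admissible subset of $B$, which exists by union-closure.

**Definition 5 (refutation).** A *refutation* on $F$ is a bounded function $\rho:V\times Q\to\mathbb N$ such that, for every pair $p=(w,q)$ with value $r=\rho(p)$:

- **(R0)** If $r\equiv0\pmod 3$, then $w\notin\mathrm{core}\{v:\rho(v,q)\ge r\}$.
- **(R1)** If $r\equiv1\pmod 3$, then $p$ is not stopping. If it is an action pair, all its successors have value at most $r$. If it is an observation pair with successors, some successor has value at most $r$.
- **(R2)** If $r\equiv2\pmod 3$, then $p$ is not the initial pair, and all its predecessors have value at most $r$.

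**Lemma 3.** *A filter defeats all plans if and only if it carries a refutation.*

*Proof.* Suppose $\rho$ is a refutation and $L$ satisfies $\Phi$ against $F$. Let $r$ be the minimum of $\rho$ on $R(L)$, attained at $(w,q)$.

- If $r\equiv0$, the admissible set $E_L^F(q)$ contains $w$ and lies in $\{v:\rho(v,q)\ge r\}$. This contradicts (R0).
- If $r\equiv1$, take a longest execution of $L$ ending at value $r$. By (R1) it is not maximal, and has an extension in $L$ of value at most $r$, hence exactly $r$. This is a contradiction.
- If $r\equiv2$, a shortest execution ending at value $r$ contradicts (R2) in the same way.

Conversely, suppose $F$ defeats all plans. Put $R_0=V\times Q$. Obtain $R_{j+1}$ from $R_j$ by applying $\mathrm{core}$ to each fibre if $j\equiv0$, by applying $\mathrm{force}$ if $j\equiv1$, and by applying $\mathrm{reach}$ if $j\equiv2$. The sequence decreases to a set fixed by all three operations. By Lemma 2, that set is empty.

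Put $\rho(p)=j$ for $p\in R_j\setminus R_{j+1}$. Then $R_j=\{\rho\ge j\}$, and (R0)–(R2) follow from the definitions of the three operations. ∎

Definition 5 also makes sense on the infinite automaton $X^*$, with initial state $\varepsilon$ and transitions $z\mapsto zx$. There, boundedness is a real restriction.

**Lemma 4.** *If some filter carries a refutation, then so does $X^*$. If $X^*$ carries a refutation with values below $J$, then some filter with at most $J^n$ states carries one.*

*Proof.* For the first claim, use $(w,z)\mapsto\rho(w,q_0z)$.

For the second, let the states be the vectors $\rho(\cdot,z)$, with $q_0=\rho(\cdot,\varepsilon)$. Choose a representative string $z_q$ for each vector $q$, and define $qx=\rho(\cdot,z_qx)$. Give $(w,q)$ the value $q(w)$.

The values over $q$ and at the successors of its pairs copy those at $z_q$. This gives (R0) and (R1). Every product edge copies an edge over $X^*$ with the same values at both ends, and the initial pair keeps its value. This gives (R2). ∎

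The conditions of Definition 5, apart from boundedness, involve only comparisons and residues. This suggests a finite game between two players, Builder and Challenger.

An *order type* on a set is a total preorder whose classes are coloured $0$, $1$ or $2$. Put $V^+=V\cup\{\bot,\top\}$. A *position* consists of an order type on $V^+$, together with an available observation $y_w$ for each observation vertex $w$ that has one. It must satisfy three conditions:

- $\bot$ alone is least and $\top$ alone is greatest;
- each $w\in V$ of colour $0$ lies outside $\mathrm{core}\{v\in V:v\ge w\}$;
- no stopping vertex has colour $1$.

Builder first chooses a position in which $w_0$ does not have colour $2$. In each round, Challenger names some $x\in X$. Builder then names a new position and a *joint order type* on an old and a new copy of $V^+$. The joint type must restrict to the order types of the two positions, and must tie the two copies of $\bot$ and the two copies of $\top$. For every world edge $w\xrightarrow{\sigma}v$ with $h(\sigma)=x$, it must also satisfy:

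- $v_{\rm new}\le w_{\rm old}$, if $w_{\rm old}$ has colour $1$ and $\sigma$ is an action or is the old choice $y_w$;
- $w_{\rm old}\le v_{\rm new}$, if $v_{\rm new}$ has colour $2$.

A *thread* picks one element of $V^+$ from each of a sequence of consecutive positions. It is *monotone* if it is non-decreasing throughout, or non-increasing throughout, in the joint order types. Builder loses if she cannot move. She wins an infinite play if no monotone thread has infinitely many strict steps.

**Lemma 5.** *Builder wins if and only if $X^*$ carries a refutation. The winner is computable in time $2^{O(n^2\log(n+m))}\,\mathrm{poly}$. If Builder wins, there is a refutation with values below $2^{2^{O(n\log(n+m))}}$.*

*Proof.* Given a refutation, Builder plays the order types of its values, coloured by residue. She takes $y_w$ from (R1) where that condition applies. Since the values are bounded, she wins.

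*Solving the game.* A nondeterministic Büchi automaton with $O(n)$ states recognizes the infinite plays that Builder loses: it guesses the thread. A Büchi automaton with $j$ states has an equivalent deterministic parity automaton with $2^{O(j\log j)}$ states and $O(j)$ priorities [13]. The product with our game is therefore a parity game with $M=2^{O(n\log(n+m))}$ vertices and $O(n)$ priorities. Such a game is solvable in time $M^{O(n)}$, and the winner has a positional strategy [14]. All cores can be computed by exhaustion within the stated time.

*Bounding threads.* Suppose Builder wins. Unfold her positional strategy, labelling the nodes of $X^*$ with positions and its edges with joint order types. Every monotone thread down this tree has at most $K=(n+2)M$ strict steps. Otherwise, two of its strict steps would start at the same game vertex and the same element of $V^+$. Challenger could then win by repeating the segment between them forever.

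Let $u(a,z)$ be the largest number of strict steps on a non-decreasing thread starting at element $a$ at node $z$. Define $d(a,z)$ likewise for non-increasing threads. Both are at most $K$.

*Assigning values.* Put $\Lambda=(n+1)^{2K+1}$. Working downward, we choose reals $\varphi(a,z)\in[0,\Lambda]$ that realize all the order types and satisfy
$$\varphi(b,z)-\varphi(a,z)\ \ge\ (n+1)^{u(a,z)+d(b,z)}\qquad\text{whenever } a<b \text{ at } z. \tag{1}$$
At the root, space the classes evenly from $0$ to $\Lambda$. There are at most $n+2$ classes, so (1) holds.

In passing from $z$ to $zx$, a new element tied with an old one receives its value. Between two consecutive old classes lie at most $n$ new classes, and we space them evenly in that gap.

To verify (1) at $zx$, let $a'<b'$ be new elements. Let $a$ be a greatest old element with $a\le a'$, and $b$ a least old element with $b\ge b'$. These exist because of $\bot$ and $\top$. Then $u(a',zx)\le u(a,z)$, strictly if $a<a'$. Likewise $d(b',zx)\le d(b,z)$, strictly if $b'<b$.

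If $a'$ is tied with $a$ and $b'$ with $b$, then (1) is inherited. Otherwise the exponent drops by at least one. The interval between the values of $a'$ and $b'$ covers at least a fraction $1/(n+1)$ of each old gap between $a$ and $b$. Hence
$$\varphi(b',zx)-\varphi(a',zx)\ge\frac{\varphi(b,z)-\varphi(a,z)}{n+1},$$
and (1) follows.

*Rounding.* By (1), every old gap has length at least $1$. If a gap receives a new class, its lower end $a$ has $u(a,z)\ge1$, so its length is at least $n+1$. Thus distinct classes of any joint order type have values at least $1$ apart. It follows that
$$\rho=3\lfloor\varphi\rfloor+\text{colour}$$
realizes the same order types, with the colours as residues. The rules of the game give (R0)–(R2), and $\rho<3\Lambda+3$. ∎

**Theorem 3.** *Let $h$ be prescribed and $\Phi$ union-closed. Exactly one of the following holds.*

- **(A)** *For every $k$, some plan satisfies $\Phi$ against all filters with at most $k$ states.*
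- **(B)** *Some filter with at most $2^{2^{O(n\log(n+m))}}$ states defeats all plans.*

*One can decide which in time $2^{O(n^2\log(n+m))}\,\mathrm{poly}$.*

*Proof.* The alternatives are exclusive. If Builder wins, Lemmas 3–5 give (B). If she loses, the same lemmas show that no filter defeats all plans. Given $k$, take a plan that satisfies $\Phi$ against the product of the finitely many filters with at most $k$ states. Each estimate of a factor is a union of estimates of the product, and so is admissible. This is (A). ∎

## 6 Hard instances

### 6.1 Three constructions

The first construction turns a prescribed label map into the only feasible one.

**Lemma 6.** *Given $W$, $\Phi$ and a label map $h_0$, one can build in polynomial time an instance with $n+O(m)$ vertices and $O(m)$ events that is solvable for some label map exactly when the original is solvable for $h_0$. The least depth changes by at most an additive constant. This holds both under perfect recall and against the subset filter.*

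*Proof.* We may assume $w_0\in V_u$. Otherwise, prepend an action vertex with a fresh action of its own image, and add that vertex as a positive literal to every clause.

Add a new initial observation vertex $r$, with these edges:

- a fresh observation *go* leads to $w_0$;
- each $y\in Y$ leads to a new goal $p_y$ with no outgoing edge;
- for each $a\in U$, a fresh observation $o_a$ leads to a new non-goal $q_a$, whose only action $a$ leads to a new goal $q'_a$ with no outgoing edge.

Partition the new vertices into *blocks*. These are $\{r\}$, the set $\{q_a:a\in U\}$, and, for each class $C$ of $h_0$, the set $\{p_y:y\in C\}$ or $\{q'_a:a\in C\}$.

Add every new vertex as a positive literal to each clause of $\Phi$. For each new $v$, add $v\Rightarrow v'$ for all $v'$ in its block, and $\neg v\vee\neg v'$ for all other vertices $v'$. A nonempty set satisfies the result exactly when it is a block, or is a subset of $V$ that satisfies $\Phi$.

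Every plan visits every new vertex, each by a unique execution. So estimates containing new vertices are exact, for the subset filter as well. They are all blocks exactly when the classes of the label map are those of $h_0$, together with $\{\textit{go}\}$ and $\{o_a:a\in U\}$. For that map, what follows *go* is the original instance. ∎

**Worlds from automata.** Let $A$ be a nondeterministic finite automaton with a nonempty set of initial states, and take a CNF formula on its states. We make a world with a prescribed label map.

The states of $A$ become action vertices, and the accepting states are the goals. Each state $v$ has an auxiliary observation vertex $\bar v$, whose single observation $0$ leads to $v$. If the $i$th transition on letter $\gamma$ from some state leads to $v$, it becomes an action $(\gamma,i)$ leading to $\bar v$, with image $\gamma$.

The world starts with a complete binary tree of auxiliary vertices, of size linear in the number of initial states. It branches on observations $0$ and $1$, with a fixed dummy action between levels, and its last edges lead onto the initial states of $A$. Both observations have the same image. All auxiliary vertices are added as positive literals to every clause.

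This world has $O(1)$ vertices per state of $A$. A plan amounts to a finite prefix-closed set of runs of $A$ that includes the empty run at every initial state, and whose maximal runs end in accepting states. We write $E(z)$ for the set of states at which its runs on the word $z$ end. All other exact estimates consist of auxiliary vertices and are admissible.

**Counters.** An *$N$-bit counter* in such an automaton has accepting states $c_{i,0}$ and $c_{i,1}$ for $1\le i\le N$. The states $c_{i,0}$ are initial, and the clauses are $c_{i,0}\vee c_{i,1}$. On *tick $j$* the transitions are
$$c_{i,1}\to c_{i,0}\ \ (i<j),\qquad c_{j,0}\to c_{j,1},\qquad c_{i,b}\to c_{i,b}\ \ (i>j).$$
Call a word *legal* if all counter runs survive it. After $t$ legal ticks the runs spell $t$ in binary. Exactly one further tick is legal if $t<2^N-1$, and none otherwise. After an illegal word, the reachable states violate a counter clause.

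### 6.2 Perfect recall

**Theorem 4.** *Consider an observer with perfect recall.*

1. *For every $\mu\ge1$ there is a solvable instance with a prescribed label map, $|V_u|=\mu$ and $|V_y|=2\mu+1$, in which every solution has depth $2^{\mu+1}-2$. Solutions of $\mathrm{Seek}^{\rm rec}$ can require depth $2^{\Omega(n)}$.*
2. *Solvability of $\mathrm{Seek}^{\rm rec}$ is EXPTIME-complete. There are constants $\epsilon>0$ and $m_0$ such that no algorithm decides it in time $2^{\epsilon n}\,\mathrm{poly}$, even for $m\le m_0$.*
3. *Under ETH, no algorithm decides it in time $2^{O(n)+o(m\log m)}\,\mathrm{poly}$.*

*Proof of 1.* Take action vertices $v_1,\dots,v_\mu$. Two actions lead from $v_i$ to observation vertices $k_i$ and $d_i$. Observation $y_j$ always leads to $v_j$. It is available at the initial vertex, at $k_j$, and at $d_i$ for $i>j$. The only goal is $d_1$. The label map conflates all actions and all observations. The clauses are
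$$k_i\Rightarrow\bigvee_{j<i}d_j,\qquad\qquad \neg d_i\vee\neg d_j\quad(i\ne j).$$

Suppose the estimate is a nonempty set $B\subseteq V_u$, with least index $j$. Every execution must continue. The first family of clauses excludes $k_j$ from the next estimate, so $d_j$ belongs to it. The second family then forces every other $v_i\in B$ to move to $k_i$. These moves do satisfy the clauses.

The following estimate is $(B\setminus\{v_j\})\cup\{v_1,\dots,v_{j-1}\}$. Read in binary, this is $B-1$. The count starts at $2^\mu-1$, and each positive value accounts for one observation and one action. So the depth is $2(2^\mu-1)$. Lemma 6 gives the second claim.

*Proof of 2.* Every language in $\mathrm{DTIME}(2^{O(N)})$ is accepted by an alternating machine using $S=O(N)$ tape cells [15]. Fix such a machine. We may assume that it halts on all branches, starts in a universal state, and has two moves $e=1,2$ for each non-halting state and scanned symbol. Index the cells by their offset from the head, modulo $S$.

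The automaton has accepting *cell states* $(i,\gamma)$, for offsets $i$ and tape symbols $\gamma$. It has *control states* $(q,e)$, which are accepting when $q$ is. Suppose move $e$ in state $q$ on symbol $\gamma$ writes $\gamma'$, shifts the head by $\Delta$, and enters $q'$. Then there is a letter $(q,\gamma,e)$, with transitions
$$(q,e)\to(q',1),(q',2);\qquad(0,\gamma)\to(-\Delta,\gamma');\qquad(i,\beta)\to(i-\Delta,\beta)\quad(i\ne0).$$
The initial states describe the initial tape and include both control states of the initial machine state. The clauses are $\bigvee_\gamma(i,\gamma)$ for each $i$, and $(q,1)\Leftrightarrow(q,2)$ for each universal $q$.

Suppose the machine accepts. Let the cell runs follow all words of an accepting computation tree. Let the control runs occupy $(q,e)$ for the moves $e$ used at each node, and $(q,1)$ at the leaves. This plan satisfies the clauses.

Conversely, let $T$ bound the running time, and suppose a plan has $E(z)$ admissible for all $|z|\le T+1$. For such $z$, if $E(z)$ contains a control state $(q,e)$, then $z$ spells a computation ending in state $q$, whose tape is given by the cell states of $E(z)$. This follows by induction on $|z|$: a letter with the wrong scanned symbol would leave one offset unrepresented. In particular $|z|\le T$.

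By downward induction, the configuration reached is accepting. Indeed, if $q$ is not an accepting state, the run must continue by move $e$. So $q$ is non-halting, and successor $e$ is accepting. If $q$ is universal, both control states are present, so both successors are accepting. Hence the machine accepts.

After Lemma 6 we have $n=O(N)$ and $m=O(1)$. The class $\mathrm{DTIME}(2^{O(N)})$ contains an EXPTIME-complete language, by padding. It also contains a language outside $\mathrm{DTIME}(2^N)$, by the time hierarchy theorem. This gives both lower bounds. Membership in EXPTIME is Theorem 1.

*Proof of 3.* The problem $k\times k$ Clique asks whether a graph on $[k]\times[k]$ has a clique with one vertex in each row. Under ETH it cannot be solved in time $2^{o(k\log k)}$ [16].

Use a single action $u$, two observations $f$ and $g$, and further observations $O=\{a_1,\dots,a_k,b_1,\dots,b_k\}$. For $e,e'\in O$, the maximal strings of the world are $f\,u\,e\,u\,e'$, ending at a goal $P_e$, and $g\,u\,e\,u\,e'$, ending at a goal $P'_{e'}$. This needs $O(k)$ vertices, since each branch remembers only one element of $O$. There is exactly one plan.

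Stipulate that the vertex after $f$ implies the vertex after $g$. This forces $h(f)=h(g)$. The final estimates are then
$$\{P_e:h(e)=x\}\cup\{P'_{e'}:h(e')=x'\},\qquad x,x'\in h(O).$$
Add the clauses $P_{a_i}\Rightarrow\bigvee_jP_{b_j}$. For all nonadjacent $(i,j)$ and $(i',j')$ with $i\ne i'$, add
$$\neg P_{a_i}\vee\neg P_{b_j}\vee\neg P'_{a_{i'}}\vee\neg P'_{b_{j'}}.$$

In a solution, each $a_i$ shares its image with some $b_{j(i)}$, and the vertices $(i,j(i))$ form a clique. Conversely, a clique gives a solution with $h(b_j)=j$ and $h(a_i)=j(i)$. Since $n,m=O(k)$, the claim follows. ∎

### 6.3 Finite observers

**Theorem 5.**

1. *Solvability of $\mathrm{Seek}^{\rm sub}$ is NEXPTIME-complete.*
2. *Deciding between (A) and (B) in Theorem 3 is EXPTIME-complete.*
3. *There are instances of Theorem 3 in which (B) holds, but every filter that defeats all plans has $2^{2^{\Omega(n)}}$ states.*

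*Parts 2 and 3 hold with at most one negated literal per clause.*

*Proof of 1.* Membership is Theorem 2. For hardness we use square tiling. The input is a set of tiles, compatibility relations in directions $d=1,2$, a tile $\tau_0$, and $N\ge1$ in unary. Deciding whether the $2^N\times2^N$ square can be tiled with $\tau_0$ at the origin is NEXPTIME-complete [17].

Take two counters $c^1$ and $c^2$. The letter $(d,j)$ applies tick $j$ to counter $d$ and leaves the other unchanged. Add a state $\mathit{src}$, and three *tile states* $\tau,\tau^1,\tau^2$ for each tile $\tau$. Only the states $\tau^d$ are non-accepting.

On every letter, $\mathit{src}$ can move to itself or to any tile state. On a letter $(d,j)$, the state $\tau^d$ can move to any tile $\tau'$ allowed to follow $\tau$ in direction $d$. Besides those of the counters, the initial states are $\mathit{src},\tau_0,\tau_0^1,\tau_0^2$. Add the clauses
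$$\neg\tau\vee\neg\tau'\quad(\tau\ne\tau'),\qquad\qquad \tau\wedge c^d_{i,0}\Rightarrow\tau^d.$$

After a nonempty legal word, the state of the subset filter consists of $\mathit{src}$, all tile states, and the counter bits. Only the empty word represents the origin. So the filter states after legal words correspond exactly to the cells of the square. A solution uses only legal words.

Suppose a solution has tile $\tau$ in the estimate of a cell whose coordinate $d$ is not maximal. That estimate contains some $c^d_{i,0}$, and hence $\tau^d$. A run ending at $\tau^d$ must continue, which puts a compatible tile in the estimate of the next cell. By induction from the origin, every cell has a tile. It has only one, so these tiles form a tiling.

Conversely, take a tiling. Let the counters and $\mathit{src}$ follow all legal words. At each cell other than the origin, let $\mathit{src}$ supply the cell's tile $\tau$, and also $\tau^d$ for each non-maximal coordinate $d$. Let each $\tau^d$ move to the tile of the next cell. This plan satisfies the clauses. Lemma 6 completes the reduction.

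*Proof of 2.* Membership is Theorem 3. For hardness, use the instance from Theorem 4(2), before Lemma 6 is applied. Its clauses have at most one negated literal.

If the machine accepts, some plan has admissible exact estimates. By union-closure, it satisfies $\Phi$ against every filter. If the machine rejects, take a filter that stores its whole input through the first $T+1$ letters and then enters a sink. Its estimates are exact that far, so the converse argument in that proof shows that it defeats all plans.

*Proof of 3.* Take an $N$-bit counter with $N\ge2$, and put $H=2^N-1$. A letter is a tick together with a bit $\beta$. Legal words therefore correspond to bit strings of length at most $H$. Add the states in this table.

| From | On | To |
|---|---|---|
| *src* | any letter | *src*, *right* or *give* |
| *left* | $\beta=0$ | *left* or *leaf* |
| *right* | $\beta=1$ | *left* or *leaf* |
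| *give* | $\beta=0$ | *cover* |
| *cover* | $\beta=1$ | *cover* |

The states *src* and *left* are initial. Only *left* and *right* are non-accepting. Add the clauses
$$\mathit{leaf}\Rightarrow c_{i,1}\ \ (1\le i\le N),\qquad \mathit{leaf}\Rightarrow\mathit{cover},\qquad\mathit{give}\Rightarrow\mathit{right}.$$
The world has $n=O(N)$ vertices. Let $Z=0\{0,1\}^{H-1}$, ordered lexicographically.

*A large filter defeats all plans.* Take a filter that is exact through $H+1$ letters, and suppose a plan satisfies $\Phi$ against it. The plan uses only legal words, since a shortest illegal prefix has at most $H+1$ letters. Also, *leaf* occurs only at length $H$. The run starting at *left* therefore puts *leaf* in $E(0^H)$.

Suppose $\mathit{leaf}\in E(z)$ for some $z\in Z$. Then $\mathit{cover}\in E(z)$. Tracing that run backward gives $z=v01^j$, with $v$ nonempty and $\mathit{give}\in E(v)$. Hence $\mathit{right}\in E(v)$. That run must continue, and can only end with *leaf* at $v10^j$, the successor of $z$ in $Z$. By induction the last element of $Z$ has a successor, which is absurd.

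*A small filter does not.* Suppose $F$ has fewer than $|Z|=2^{2^N-2}$ states. Then two words $z_1<z_2$ of $Z$ lead to the same filter state. Form a plan from the following runs and their prefixes:

- the counter runs and the run staying at *src*, along all legal words;
- the run from *left* to *leaf* along $0^H$;
- for each $v01^j\in Z$ smaller than $z_2$, the run through *give* at $v$ to *cover* at $v01^j$, and the run through *right* at $v$ to *leaf* at $v10^j$.

In the last item $v$ is nonempty, so these runs exist. Every exact estimate is admissible except $E(z_2)$, which lacks only *cover*. But $E(z_1)$ contains *cover*, so $E(z_1)\cup E(z_2)$ is admissible. Every estimate of $F$ is therefore a union of admissible sets, and the plan satisfies $\Phi$ against $F$. ∎

## 7 Conclusion

Against an observer with perfect recall, a plan and a disclosure policy can be found together in single-exponential time, and under ETH the exponent has optimal order. Replacing that observer by $h\langle W\rangle$ changes the problem and makes it NEXPTIME-complete. For a prescribed policy and a union-closed stipulation, one can also decide whether plans exist against every memory bound.

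Two quantitative questions remain open: the best base in the bound $4^n$, and whether the factor $\log(n+m)$ is needed in the memory bound of Theorem 3.
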